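\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\ind}{\perp\!\!\!\perp}

\begin{document}

\title{Uniqueness of maximum likelihood estimates for contingency tables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper determines which models for a finite table have a unique maximum likelihood estimate for every strictly positive real data vector. A closed model for positive probabilities has this property if and only if the geometric mean of any two of its members is bounded above, cell by cell, by a member. Equivalently, any two members are joined by a path in the model along which the log-likelihood is concave for all data at once. A parallel result holds for Poisson intensities, and for connected smooth models the condition can be checked pointwise. It follows that the model of mutual independence within prescribed marginals has the property if and only if the marginals form a decomposable class. For one such model, no smooth parameterization and no Riemannian metric makes all the log-likelihoods concave.
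\end{abstract}

\section*{Introduction}

The aim of this paper is to identify the models for contingency tables whose maximum likelihood estimate (MLE) is unique for all positive data. The question is prompted by the relational models of Klimova, Rudas, and Dobra (2012). A relational model for probabilities without the overall effect is a curved exponential family, and curved families often have multimodal likelihoods (Drton \& Richardson, 2004; Sundberg, 2010). Its MLE is nevertheless unique. The proof replaces the normalizing equation by an inequality, which makes the set of log-linear parameters convex. It is shown here that such a relaxation lies behind uniqueness in every case. A closed model for probabilities has a unique MLE for all positive real data exactly when the vectors that lie below its members form a convex set on the logarithmic scale.

The usual conditions for uniqueness are sufficient ones. They require concavity in a suitable parameterization (Haberman, 1974; Sablica, Hornik, \& Rusch, 2026), concavity along geodesics (Wiesel, 2012), or a negative definite Hessian at every stationary point (M\"akel\"ainen, Schmidt, \& Styan, 1981). Huh (2014) and Duarte, Marigliano, and Sturmfels (2021) characterized the narrower class of models whose MLE is a rational function of the data. For least squares, the answer is the theorem of Bunt (1934) and Motzkin (1935): a closed set has unique nearest points if and only if it is convex. Bauschke, Wang, Ye, and Yuan (2009) extended it to Bregman divergences. Their result for minimization in the second argument assumes a generating function that is finite everywhere, and so does not apply to the likelihood. Indeed, relational models without the overall effect need be neither convex nor closed under normalized geometric means.

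The paper is organized as follows. Section \ref{s1} defines the covering property and illustrates it with a relational model and a marginal model.

Section \ref{s2} proves that, for closed models for probabilities or intensities, the covering property is equivalent to uniqueness for all positive real data. It is also equivalent to the existence of paths along which all log-likelihoods are concave. Thus, if the global maximum is always unique, there is never another local maximum. No smoothness is assumed.

Connected smooth models are considered in Section \ref{s3}, where the property is reduced to linear inequalities in the first two derivatives. An example shows that it is strictly weaker than concavity in some parameterization or along the geodesics of some metric.

Section \ref{s4} deals with marginal models. Uniqueness always passes from the marginal tables to the joint table if and only if the class of marginals is decomposable. Section \ref{s5} gives applications to marginal regression, to several classes of bi-directed graph models, and to compact families of continuous densities.

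\section{Models and the Covering Property}\label{s1}

A table $\I$ is a finite set of cells, with no product structure assumed. Inequalities, products, powers and logarithms of vectors are taken cell by cell, and $|\delta|=\sum_{i\in\I}\delta(i)$.

\begin{definition}
A \textit{model} is a non-empty set $\M\subseteq\mathbb{R}^{\I}_{>0}$ that is closed relative to $\mathbb{R}^{\I}_{>0}$. It is a \textit{model for probabilities} if $|\delta|=1$ for all $\delta\in\M$.
\end{definition}

The log-likelihood for the data $y$ is
\begin{equation}\label{lik}
l(\delta;y)=\sum_{i\in\I}y(i)\log\delta(i)-|\delta|.
\end{equation}
This is the Poisson kernel. When $|\delta|$ is constant on $\M$, the last term plays no role, so multinomial and product multinomial sampling are included. If $y>0$, the sets $\{\delta\in\M: l(\delta;y)\ge c\}$ are compact, and an MLE exists. The model is said to have \textit{unique estimates} if the MLE is unique for every $y\in\mathbb{R}^{\I}_{>0}$.

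Real data are used because integer tables may avoid ties for purely arithmetic reasons, as they do in the two-point model $\{(1/2,1/2),(1/3,2/3)\}$. Corollary \ref{cons} and Theorem \ref{smooth} restate the property in terms of integer counts.

\begin{definition}
A vector $\delta$ \textit{covers} the pair $\delta_0,\delta_1$ if
\begin{equation}\label{cover}
\delta\ge\sqrt{\delta_0\delta_1}\qquad\mbox{and}\qquad|\delta|\le\tfrac12(|\delta_0|+|\delta_1|).
\end{equation}
A model has the \textit{covering property} if every pair of its members is covered by a member.
\end{definition}

For probabilities, the second inequality holds automatically. In a convex model, the arithmetic mean is a cover. In a log-linear model with the overall effect, the normalized geometric mean of two distributions is a cover. Other covers are needed in the next two examples.

\begin{example}\label{exRel}
Consider the relational model $p_{00}=p_{01}p_{10}$ for probabilities on three cells. If $p\ne p'$ are in the model, then $g=\sqrt{pp'}$ satisfies the defining equation and $|g|<1$. Dividing by $|g|$ destroys the equation. Multiplying only $g_{00}$ and $g_{01}$ by a common factor preserves it, and the factor that restores the total gives a cover. \qed
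\end{example}

\begin{example}\label{exFour}
Consider four variables and the model $Y_1\ind Y_2$, $Y_3\ind Y_4$, with no other restriction. Subscripts denote marginals. For $p\neq p'$ in the model, let $g=\sqrt{pp'}$, and let $q_k$ be the normalized geometric mean of $p_k$ and $p_k'$. By the Cauchy--Schwarz inequality, $g_{12}\le\sqrt{p_{12}p'_{12}}\le q_1q_2$, and similarly $g_{34}\le q_3q_4$. The distribution
$$r=g+\frac{(q_1q_2-g_{12})(q_3q_4-g_{34})}{1-|g|}$$
has the marginals $q_1q_2$ and $q_3q_4$. It is therefore a cover that belongs to the model. \qed
\end{example}

\section{Characterization of Models with Unique Estimates}\label{s2}

Two lemmas are proved first, in a form that will also serve for continuous data. Let $X$ be a compact metric space and $C(X)$ the space of continuous functions with the maximum norm. For tables, $X$ will be finite. A \textit{weight} is a Borel probability measure $P$ on $X$ with full support, and $Pf=\int f\,dP$. Fix a weight $\mu$. Let $L\subseteq C(X)$ be a non-empty set with the following properties:
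\begin{enumerate}[(L1)]
\item The set $\{f\in L: Pf\ge c\}$ is compact for every weight $P$ and every $c$.
\item If $f,g,h\in L$ and $f\le(g+h)/2$, then $f=g=h$.
\end{enumerate}

The first lemma is a minimax argument. Its conclusion is the generalized concavity of Fan (1953). The principle that unique optimizers force a minimax equality is known; see Ricceri (2017).

\begin{lemma}\label{lemA}
Suppose that, for every weight $P$, the functional $f\mapsto Pf$ has only one maximizer $f_P$ in $L$. Then, for all $g,h\in L$, there is an $f\in L$ with $f\ge(g+h)/2$.
\end{lemma}

\begin{proof}
Let $z=(g+h)/2$ and $\varphi(P)=\max_{f\in L}P(f-z)$. Taking $f=g$ and $f=h$ shows that $\varphi\ge0$. For $0<\epsilon<1$, let $\mathcal{Q}_\epsilon$ be the set of probability measures $Q\ge\epsilon\mu$. This set is convex and weakly compact, and $\varphi$ is lower semicontinuous. Hence $\varphi$ attains its minimum over $\mathcal{Q}_\epsilon$ at some $P$.

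Take $Q\in\mathcal{Q}_\epsilon$ and $0<t<1$, and write $f_t$ for the maximizer belonging to $(1-t)P+tQ$. By the choice of $P$,
\begin{equation}\label{mm}
\varphi(P)\le(1-t)P(f_t-z)+tQ(f_t-z).
\end{equation}
Since $P(f_t-z)\le\varphi(P)$, this implies $Q(f_t-z)\ge\varphi(P)\ge0$. Since $Q(f_t-z)\le\varphi(Q)$, it also implies that $P(f_t-z)\to\varphi(P)$ as $t\to0$. By (L1) and uniqueness, $f_t\to f_P$. Therefore $f^\epsilon=f_P$ satisfies
$$Q(f^\epsilon-z)\ge0\quad\mbox{for all }Q\in\mathcal{Q}_\epsilon.$$
The choice $Q=\mu$ shows that all $f^\epsilon$ lie in one compact subset of $L$. Mixing $\mu$ with a point mass gives
$$\epsilon\,\mu(f^\epsilon-z)+(1-\epsilon)(f^\epsilon(x)-z(x))\ge0\quad\mbox{for all }x\in X.$$
Any limit point $f$ of $f^\epsilon$ as $\epsilon\to0$ thus satisfies $f\ge z$.
\end{proof}

Repeated bisection does not in general give a concave path, because a point chosen early need not lie above the mean of the neighbors it receives later. In the next proof, all the points are chosen together, as a fixed point.

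\begin{lemma}\label{lemB}
Suppose that the conclusion of Lemma \ref{lemA} holds. Then, for all $g,h\in L$, there is a continuous path $f_t\in L$, $0\le t\le1$, from $g$ to $h$, such that $t\mapsto f_t(x)$ is concave for every $x\in X$.
\end{lemma}

\begin{proof}
The set $L_0=\{f\in L:\mu f\ge\min(\mu g,\mu h)\}$ is compact, and so is its closed convex hull $H$. The functions that lie below some member of $L_0$ form a closed set. By assumption, this set contains the midpoint of any two of its points, so it is convex and contains $H$.

For $0<\epsilon<1$, let
$$\Psi(w)=\epsilon\,\mu w+(1-\epsilon)\min_{x\in X}w(x).$$
This functional is continuous and concave, and $\Psi(w')>\Psi(w)$ whenever $w'\ge w$ and $w'\ne w$. For $z\in H$, maximize $\Psi(f-z)$ over $f\in L_0$. The maximum is non-negative, because some member of $L_0$ lies above $z$.

The maximizer is unique. Indeed, if $f\ne f'$ were two maximizers, there would be an $f''\in L_0$ with $f''\ge(f+f')/2$. Equality is excluded by (L2), so $f''$ would give a larger value. Denote the maximizer by $R(z)$. By uniqueness and compactness, $R:H\to L_0$ is continuous.

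Fix $m\ge2$, set $z_0=g$ and $z_m=h$, and consider the map
$$(z_k)_{k=1}^{m-1}\longmapsto\left(R\Big(\frac{z_{k-1}+z_{k+1}}2\Big)\right)_{k=1}^{m-1}$$
of $H^{m-1}$ into itself. By Schauder's theorem (Brouwer's, if $X$ is finite), it has a fixed point. At this point, $z_k\in L_0$ and $\Psi(z_k-(z_{k-1}+z_{k+1})/2)\ge0$. Letting $\epsilon\to0$ along a subsequence gives $z_0,\dots,z_m\in L_0$ with
$$z_k\ge(z_{k-1}+z_{k+1})/2,\qquad k=1,\dots,m-1.$$

Place $z_k$ at $t=k/m$, let $m$ run through the powers of $2$, and pass to a diagonal subsequence. This defines $f_t\in L_0$ for dyadic $t$, with $f_t(x)$ concave in $t$. If $b$ bounds the norms in $L_0$, concavity makes $t\mapsto f_t$ Lipschitz on $[\eta,1-\eta]$, with constant $2b/\eta$. The path therefore extends to $[0,1]$, stays in $L_0$, is concave, and is continuous on $(0,1)$.

Finally, $f_t\ge(1-t)g+th$. Every limit point $f\in L_0$ of $f_t$ as $t\to0$ thus satisfies $f\ge g$, and $f=g$ by (L2). Hence the path is continuous at $0$ and, in the same way, at $1$.
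\end{proof}

Write
$$B(\gamma,\delta)=l(\gamma;\gamma)-l(\delta;\gamma)=\sum_{i\in\I}\gamma(i)\log\frac{\gamma(i)}{\delta(i)}-|\gamma|+|\delta|$$
for the Kullback--Leibler divergence between positive vectors.

\begin{theorem}\label{main}
For any model $\M$, the following conditions are equivalent:
\begin{enumerate}[(A)]
\item $\M$ has unique estimates.
\item $\M$ has the covering property.
\item Any two members of $\M$ are joined by a continuous path $\delta_t\in\M$, $0\le t\le1$, along which every $\log\delta_t(i)$ is concave and $|\delta_t|$ is convex.
\item For every $y>0$, every local maximum point $\hat\delta$ of $l(\cdot\,;y)$ on $\M$ satisfies
\begin{equation}\label{pyth}
l(\hat\delta;y)-l(\delta;y)\ge\kappa\,B(\hat\delta,\delta)\quad\mbox{for all }\delta\in\M,
\end{equation}
where $\kappa=\min\{1,\min_i y(i)/\hat\delta(i)\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(A) $\Longrightarrow$ (B) $\Longrightarrow$ (C)

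Let $X=\I\cup\{*\}$ and $L=\{f_\delta:\delta\in\M\}$, where $f_\delta(i)=\log\delta(i)$ and $f_\delta(*)=-|\delta|$. For a weight $P$, one has $Pf_\delta=P(*)\,l(\delta;y)$ with $y(i)=P(i)/P(*)$. Thus (L1) holds. If $f_\delta\le(f_{\delta_0}+f_{\delta_1})/2$, then
$$\delta\le\sqrt{\delta_0\delta_1}\le(\delta_0+\delta_1)/2\qquad\mbox{and}\qquad|\delta|\ge(|\delta_0|+|\delta_1|)/2.$$
All these must be equalities, so $\delta=\delta_0=\delta_1$, and (L2) holds. The two implications are now Lemmas \ref{lemA} and \ref{lemB}.

(C) $\Longrightarrow$ (D)

Take a path from $\hat\delta$ to $\delta$. Then $\delta_t\ge\hat\delta^{1-t}\delta^t$ and $|\delta_t|\le(1-t)|\hat\delta|+t|\delta|$. No component decreases by more than $O(t)$, and the total does not increase by more than $O(t)$. Hence $\delta_t=\hat\delta+O(t)$ and $B(\hat\delta,\delta_t)=O(t^2)$. By the choice of $\kappa$, the function
$$\psi(t)=l(\delta_t;y)-\kappa\,l(\delta_t;\hat\delta)=\sum_{i\in\I}\big(y(i)-\kappa\hat\delta(i)\big)\log\delta_t(i)-(1-\kappa)|\delta_t|$$
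is concave. Therefore
\begin{equation}\label{slope}
\psi(1)-\psi(0)\le\frac{\psi(t)-\psi(0)}t=\frac{l(\delta_t;y)-l(\hat\delta;y)}t+O(t).
\end{equation}
The last fraction is non-positive for small $t$. Thus $\psi(1)\le\psi(0)$, which is (\ref{pyth}).

(D) $\Longrightarrow$ (A)

This holds because $\kappa>0$ and $B(\hat\delta,\delta)>0$ for $\delta\ne\hat\delta$.
\end{proof}

For a model for probabilities, (C) implies that the relaxed set $\{z: z\le\log p\mbox{ for some }p\in\M\}$ is convex, and convexity of this set implies (B). This is the form of the result stated in the Introduction. For log-convex sets of distributions, inequality (\ref{pyth}) is known with $\kappa=1$ (Csisz\'ar \& Mat\'u\v{s}, 2003).

If the data contain zeros, the MLE may fail to exist or to be unique. Condition (C) shows that, even then, every local maximum is global.

\begin{corollary}\label{cons}
Let $\M$ be a model for probabilities. Let $\hat p_N$ be an MLE from a multinomial sample of size $N$, drawn from a positive distribution $\pi$ that need not belong to $\M$.
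\begin{enumerate}[(i)]
\item If $\M$ has the covering property, then, for every $\pi$, there is a $p^*\in\M$ with $\hat p_N=p^*+O_P(N^{-1/2})$.
\item Otherwise, there is a $\pi$ for which no choice of $\hat p_N$ converges in probability to a constant.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\hat\pi$ be the vector of relative frequencies. With probability tending to one, $\hat\pi\ge\pi/2$. On this event, $\hat p_N$ exists and lies in a fixed compact subset of $\M$. If $q$ maximizes $l(\cdot\,;\pi)$, then $l(\hat p_N;\hat\pi)\ge l(q;\hat\pi)$ gives
\begin{equation}\label{mono}
0\le l(q;\pi)-l(\hat p_N;\pi)\le(\hat\pi-\pi)'(\log\hat p_N-\log q).
\end{equation}

(i) Take $p^*=q$. By (\ref{pyth}) and Pinsker's inequality, the middle term of (\ref{mono}) is at least a positive constant times $\|\hat p_N-p^*\|^2$. Hence $\|\hat p_N-p^*\|=O(\|\hat\pi-\pi\|)$.

(ii) By Theorem \ref{main}, there is a $\pi$ for which $l(\cdot\,;\pi)$ has more than one maximizer. A constant limit $p^*$ would be a maximizer; let $q$ be another. Multiplied by $\sqrt N$, the right side of (\ref{mono}) tends to a centered normal variable, whose variance is that of $\log(p^*/q)$ under $\pi$. This variance is positive, which contradicts the sign in (\ref{mono}).
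\end{proof}

The argument of Example \ref{exRel} settles the question for all models for probabilities that fix the values of generalized odds ratios, homogeneous or not.

\begin{corollary}
Let $\mathbf{D}$ be a real matrix, and suppose that
$$\M=\{p>0:\ |p|=1,\ \mathbf{D}\log p=c\}$$
has at least two members. Then $\M$ has unique estimates if and only if $Ker(\mathbf{D})$ contains a non-negative vector $w\ne0$.
\end{corollary}

\begin{proof}
Let $p\ne p'$ be in $\M$ and $g=\sqrt{pp'}$, so that $|g|<1$. Given $w$, choose $t>0$ with $|ge^{tw}|=1$. Then $ge^{tw}\in\M$ is a cover. Conversely, if $r\in\M$ is a cover, take $w=\log(r/g)$.
\end{proof}

In a relational model, the indicator of any generating subset can serve as $w$. The overall effect is the special case in which $w$ is constant.

\section{Smooth Models: Uniqueness vs Concavity}\label{s3}

In this section, the model $\M$ is a smooth embedded submanifold without boundary, and $\delta(\theta)$, $\theta\in\mathbb{R}^d$, is a local parameterization. The derivative in the direction $v$ is denoted by $\partial_v$.

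\begin{theorem}\label{smooth}
For a connected smooth model, the following conditions are equivalent:
\begin{enumerate}[(A)]
\item The model has unique estimates.
\item At every point of the model and for every $v\in\mathbb{R}^d$, there is a $w\in\mathbb{R}^d$ such that
$$\partial_v^2\log\delta+\partial_w\log\delta\le0\qquad\mbox{and}\qquad\partial_v^2|\delta|+\partial_w|\delta|\ge0.$$
\item For every $y>0$, the likelihood has exactly one stationary point.
\end{enumerate}
For a model for probabilities, it suffices to require (C) for tables of positive integers.
\end{theorem}

\begin{proof}
By the Farkas lemma, the inequalities in (B) have a solution $w$ if and only if $\partial_v^2(y'\log\delta-y_*|\delta|)\le0$ for every $(y,y_*)\ge0$ for which $y'\log\delta-y_*|\delta|$ is stationary at the given point. The strictly positive vector $(\delta,1)$ is one such $(y,y_*)$. Adding a small multiple of it and rescaling shows that (B) is equivalent to
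\begin{center}
(B$'$) \ for all $y>0$, the Hessian at every stationary point is negative semidefinite.
\end{center}
Both the gradient and the Hessian of $l$ are affine in $y$. For the data $y=\delta$, the point $\delta$ is stationary, and the Hessian there is the negative definite form $-\sum_i(\partial_v\delta(i))^2/\delta(i)$.

(A) $\Longrightarrow$ (C) $\Longrightarrow$ (B$'$)

If $\hat\delta$ is stationary, the last fraction in (\ref{slope}) tends to zero, because $\delta_t=\hat\delta+O(t)$. Thus (\ref{pyth}) holds, and $\hat\delta$ is the MLE. Under (C), the only stationary point is a maximum, which gives (B$'$).

(B$'$) $\Longrightarrow$ (A)

If $\delta$ is stationary for $y>0$, it is also stationary for $(y-\epsilon\delta)/(1-\epsilon)$, which is positive for small $\epsilon$. The Hessian for $y$ is then a proper convex combination of a negative semidefinite and a negative definite form. Hence every stationary point is a non-degenerate local maximum.

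Uniqueness follows as in M\"akel\"ainen et al.\ (1981). The upper level sets are compact, so every ascending gradient trajectory converges to a stationary point. The basins of attraction are open and partition the connected set $\M$. There is thus only one.

Finally, suppose that (B$'$) fails at $(\delta,y)$ in a model for probabilities. The determinant of the Hessian at $\delta$ for the data $(1-s)y+s\delta$ is a polynomial in $s$ that is non-zero at $s=1$. For some small $s>0$, this Hessian is therefore non-singular and has a positive eigenvalue. By the implicit function theorem, all nearby data have a stationary point that is not a maximum, in addition to the MLE. Choose such data with rational entries and clear the denominators.
\end{proof}

If the log-likelihood is concave for all data in some parameterization, or along the geodesics of some metric, then the vector $w$ in (B) can be taken to be quadratic in $v$. The next theorem shows that uniqueness does not require this.

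\begin{theorem}\label{noconc}
The model $Y_1\ind Y_2$, $Y_3\ind Y_4$ for four binary variables has unique estimates. However, no neighborhood of the uniform distribution in this model has a smooth parameterization in which $l(\cdot\,;y)$ is concave for all positive integer tables $y$. More generally, there is no affine connection along whose geodesics all these functions are concave.
\end{theorem}

\begin{proof}
Uniqueness follows from Example \ref{exFour} and Theorem \ref{main}. A parameterization defines a flat connection, so it remains to prove the last statement. Suppose that such a connection exists. Letting one count tend to infinity shows that every $\log p(i)$ is concave along its geodesics.

Code the categories by $x_k=\pm1$, put $\alpha=x_1x_2$ and $\beta=x_3x_4$, and write $E_0$ for the uniform expectation. The model is given by the equations
\begin{equation}\label{eqs}
E1=1,\qquad E\alpha=Ex_1\,Ex_2,\qquad E\beta=Ex_3\,Ex_4.
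\end{equation}
The geodesics through the uniform distribution have the form
$$p_t=\tfrac1{16}\big(1+ts+\tfrac12t^2w+o(t^2)\big),$$
where $s$ is any function with $E_0s=E_0s\alpha=E_0s\beta=0$. By the geodesic equation, each component of $w$ is a quadratic form in $s$. Concavity of $\log p_t$ gives $w\le s^2$.

For real $a,b$, let $s=ax_1$ where $(\alpha,\beta)=(1,1)$, let $s=bx_1$ where $(\alpha,\beta)=(1,-1)$, and let $s=0$ where $\alpha=-1$. This $s$ is admissible, with $E_0sx_1=E_0sx_2=(a+b)/4$ and $E_0sx_3=E_0sx_4=0$. The terms of order $t^2$ in (\ref{eqs}) give
$$E_0w=0,\qquad E_0w\alpha=(a+b)^2/8,\qquad E_0w\beta=0.$$
Let $w_{\pm\pm}$ be the averages of $w$ over the four classes of cells determined by $(\alpha,\beta)$. They are quadratic forms in $(a,b)$, and
$$w_{++}+w_{+-}=(a+b)^2/4,\qquad w_{++}=-w_{-+},\qquad w_{+-}=-w_{--}.$$
Since $w\le s^2$, it follows that $0\le w_{++}\le a^2$ and $0\le w_{+-}\le b^2$. Thus $w_{++}$ is a multiple of $a^2$, and $w_{+-}$ is a multiple of $b^2$. Their sum has no term in $ab$, a contradiction.
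\end{proof}

\section{Marginal Models and Decomposability}\label{s4}

Let $\I$ now be the complete table of the variables $Y_1,\dots,Y_K$, each with at least two categories. Let $\CC$ be a class of pairwise incomparable subsets of $\{1,\dots,K\}$ whose union is the whole set. The class is \textit{decomposable} if it can be ordered so that each member after the first meets the union of its predecessors within a single predecessor. Join two variables by an edge if they occur together in a member of $\CC$. The class is decomposable if and only if every complete subset of this graph is contained in a member and the graph has no chordless cycle of length at least four (Beeri, Fagin, Maier, \& Yannakakis, 1983).

A \textit{model for the marginals} is a model $\N$ on the disjoint union of the marginal tables, whose members are families $(q_C)_{C\in\CC}$ of probability distributions that agree on the intersections. Its likelihood is that of separate samples from the marginal tables. The associated marginal model (cf.\ Bergsma \& Rudas, 2002) is
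$$\M(\N)=\{p>0:\ (p_C)_{C\in\CC}\in\N\}.$$
An example is the model $\M_\CC$, in which the variables within each $C\in\CC$ are mutually independent (Boege, Petrovi\'c, \& Sturmfels, 2022). Uniqueness for particular marginal models is studied by Bergsma (1997), and no novelty is claimed here for linear restrictions or for log-linear restrictions on disjoint marginals.

The following lemma is used to produce ties. For binary variables, the categories are again coded by $x_k=\pm1$, and $\chi_S=\prod_{k\in S}x_k$.

\begin{lemma}\label{ties}
Let $\M$ be defined by a list of statements $Y_A\ind Y_B$, and let $\M_2$ be defined by the same list for binary variables. Suppose that a non-negative integer function $u\ne0$ on $\{-1,1\}^K$ is invariant under a group $\Gamma$ of sign changes, and that
\begin{enumerate}[(a)]
\item $E_ru=E_0u$ for every $\Gamma$-invariant $r\in\M_2$;
\item some $p\in\M_2$ exceeds $2^{-K}$ in every cell where $u>0$.
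\end{enumerate}
Then some table of positive integers has at least two MLEs under $\M_2$, and $\M$ does not have unique estimates.
\end{lemma}

\begin{proof}
Let $y=Nu+1$, and let $p_0$ be the uniform distribution. By (b), $l(p;y)>l(p_0;y)$ for large $N$. The model and the data are $\Gamma$-invariant, so a unique MLE $r$ would be invariant too. But then, by (a),
$$l(r;y)-l(p_0;y)=\sum_x y(x)\log(2^Kr(x))\le\sum_x y(x)(2^Kr(x)-1)=0.$$
This contradiction proves the first statement.

By Theorem \ref{main}, it remains to show that the covering property passes from $\M$ to $\M_2$. Identify $\pm1$ with two categories of each variable, and take $q,q'\in\M_2$. Replace each variable, independently and with probability $\epsilon$, by a uniformly chosen category. This preserves the independences and turns $q,q'$ into members of $\M$. Cover these in $\M$, and let $\epsilon\to0$ along a subsequence. The limit is a distribution that satisfies the list and lies above $\sqrt{qq'}$. Merging the additional categories with $+1$ gives a cover in $\M_2$.
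\end{proof}

\begin{theorem}\label{marg}
The following conditions are equivalent:
\begin{enumerate}[(A)]
\item The class $\CC$ is decomposable.
\item Whenever a model $\N$ for the marginals has unique estimates and $\M(\N)$ is non-empty, $\M(\N)$ has unique estimates.
\item The model $\M_\CC$ has unique estimates.
\end{enumerate}
If the variables are binary and $\CC$ is not decomposable, some table of positive integers has at least two MLEs under $\M_\CC$.
\end{theorem}

\begin{proof}
(A) $\Longrightarrow$ (B)

Let $p,p'\in\M(\N)$ and $g=\sqrt{pp'}$. By Theorem \ref{main} and the Cauchy--Schwarz inequality, there is a family $(q_C)\in\N$ with
$$q_C\ge\sqrt{p_Cp'_C}\ge g_C\quad\mbox{for all }C\in\CC.$$
The measures $\nu_C=q_C-g_C$ are non-negative, have the same total, and agree on the intersections. Because $\CC$ is decomposable, they are the marginals of one non-negative measure $\nu$ (Vorob'ev, 1962). Explicitly, if $\nu_U$ has been constructed on the union $U$ of the predecessors of $C$, set $\nu_{U\cup C}=\nu_U\nu_C/\nu_{U\cap C}$, with $0/0=0$. Then $g+\nu$ has the marginals $q_C$ and covers $p,p'$. Theorem \ref{main} gives (B).

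(B) $\Longrightarrow$ (C)

Let $\N$ consist of the families $q_C=\prod_{k\in C}q_k$, where $q_1,\dots,q_K$ are positive distributions. Normalized geometric means of the factors give a cover, and $\M(\N)=\M_\CC$.

(C) $\Longrightarrow$ (A)

Suppose that $\CC$ is not decomposable. Lemma \ref{ties} will be applied in each of the two possible cases, which also proves the last statement.

In the first case, some complete set lies in no member of $\CC$. Take a minimal one, say $W=\{1,\dots,k\}$. Then $k\ge3$, and every proper subset of $W$ lies in a member. Let
$$u=(1+x_1\chi_W)(1+x_2\chi_W)=1+x_1x_2+\chi_{W\setminus\{1\}}+\chi_{W\setminus\{2\}},$$
and let $\Gamma$ be generated by the simultaneous change of $x_1,x_2,x_3$. For an invariant member of the model, $Ex_1=Ex_2=0$. By independence, the three non-constant terms of $u$ have mean zero, so (a) holds. For small $\eta>0$, let
$$p=2^{-K}\big[(1+\eta x_1)(1+\eta x_2)-2\eta\chi_W\big].$$
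The last term vanishes in every marginal in $\CC$, so $p$ is in the model. Where $u>0$, one has $x_1=x_2=\chi_W$ and $p=2^{-K}(1+\eta^2)$. Thus (b) holds.

In the second case, the graph has a chordless cycle $1,\dots,k$, with $k\ge4$. Each member of $\CC$ meets it in at most two vertices, which are then adjacent. Put $e_j=x_jx_{j+1}$ for $j<k$ and $e_k=-x_kx_1$. The product of the $e_j$ is $-1$, so
$$u=k-2-\sum_{j=1}^ke_j\ge0.$$
This is a cycle inequality of Barahona and Mahjoub (1986). Let $\Gamma$ be generated by the change of all signs. An invariant member of the model has $Ee_j=0$ for all $j$, so (a) holds.

For (b), it suffices to construct $p$ on $\{-1,1\}^k$ and to make the other variables independent and uniform. The zero set of $u$ is $Z=\{\pm z_1,\dots,\pm z_k\}$, where $z_j$ has its first $j$ entries equal to $1$ and the others equal to $-1$. Let $V$ be the space of dimension $2k+1$ spanned by $1$, the $x_j$ and the $e_j$. Every function on $Z$ is the restriction of a member of $V$. Indeed, the $z_j$ are linearly independent, which gives the odd functions, and $(1-e_j)/2$ restricts to the indicator of $\{\pm z_j\}$, which gives the even ones. The kernel of the restriction is therefore spanned by $u$.

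Let $\pi=2^{-k}(1+\eta x_1)(1-\eta x_2)$ and $a=1+\eta^2/(k-2)$. The functional $E_\pi-aE_0$ on $V$ vanishes at $u$. Hence it is represented by a unique signed measure $\nu$ on $Z$, and $\nu\to0$ as $\eta\to0$. For small $\eta>0$, the vector $p=a2^{-k}+\nu$ is positive and gives the same expectations on $V$ as $\pi$. It is thus a distribution under which adjacent variables are independent. Where $u>0$, it equals $a2^{-k}>2^{-k}$.
\end{proof}

\section{Applications}\label{s5}

\begin{example}
Suppose that $K$ binary responses are observed in each of finitely many strata $s$, and that
$$P(Y_k=1\mid s)=F(z_{ks}'\beta),$$
where $F$ is the logistic or the normal distribution function. The coefficients may be shared among the responses, and the association within each stratum is unrestricted. Since $F$ and $1-F$ are log-concave, the midpoint of two coefficient vectors gives a cover of the one-way marginals. The construction in the proof of Theorem \ref{marg}, applied in each stratum, turns it into a cover of the joint distributions. Hence the full product multinomial likelihood has exactly one local maximum for positive data. For data with zeros, every local maximum is global. \qed
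\end{example}

The model of a bi-directed graph $G$ requires $Y_A\ind Y_B$ whenever the sets $A$ and $B$ are disjoint and no edge joins them (Drton \& Richardson, 2008). A graph is \textit{split} if its vertices can be divided into a complete set and a set without edges. The \textit{join} of two graphs is their disjoint union together with all edges between them.

\begin{corollary}
For any numbers of categories, the model of $G$ has unique estimates if $G$ is built from split graphs by disjoint unions and joins. It does not if $G$ has an induced path on five vertices. In particular, all graphs with at most four vertices give unique estimates, and a forest does so if and only if it has no path on five vertices.
\end{corollary}

\begin{proof}
Let $G$ be split, with complete part $Q$ and edgeless part $S$. Of two sets with no edge between them, one lies in $S$. The model therefore only requires each $Y_s$, $s\in S$, to be independent of the set of its non-neighbors. Equivalently,
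$$p=\prod_{s\in S}p_s(y_s)\cdot p(y_Q\mid y_S),$$
where, for each $s$, the conditional distribution of the non-neighbors of $s$ in $Q$ does not depend on $y_s$. These restrictions are linear in the last factor. A cover is obtained from the normalized geometric means of the $p_s$ and the arithmetic mean of the last factors.

For a disjoint union, multiply the covers of the two parts. For a join, the model restricts only the two disjoint marginals, and Theorem \ref{marg} applies.

Now let $1,2,3,4,5$ be an induced path. Take
$$u=(1+\chi_{124})(1+\chi_{235})=1+\chi_{124}+\chi_{235}+\chi_{1345},$$
and let $\Gamma$ consist of the sign changes that preserve $\chi_{124}$ and $\chi_{235}$. Under an invariant distribution, every $x_k$ has mean zero. In the model, the means of the three non-constant terms have the factors $Ex_4$, $Ex_5$ and $Ex_1$, so condition (a) of Lemma \ref{ties} holds. For small $\eta>0$, let
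$$p=2^{-K}\big[(1+\eta\chi_{12})(1+\eta x_4)-2\eta\chi_{2345}\big].$$
For non-empty disjoint sets $A,B$ with no edge between them, both $E_p\chi_{A\cup B}$ and $E_p\chi_A\,E_p\chi_B$ equal $\eta^2$ if the sets are $\{1,2\}$ and $\{4\}$, and both vanish otherwise. Thus $p$ is in the model. Where $u>0$, one has $\chi_{12}=x_4=\chi_{2345}$ and $p=2^{-K}(1+\eta^2)$, so (b) holds.

Finally, a graph with two, three or four vertices is a disjoint union, a join, or the path on four vertices, which is split. A tree without a path on five vertices is also split.
\end{proof}

The corollary does not decide every graph; the cycle on five vertices is one case left open.

The last application is to general sample spaces. Uniqueness of the maximizer of the expected log-likelihood is a standing assumption in the theory of misspecified models (White, 1982). The theorem below identifies the compact families for which it holds under every distribution with full support and an integrable envelope.

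\begin{theorem}
Let $\Theta$ be a compact metric space. Let $p_\theta$, $\theta\in\Theta$, be distinct positive probability densities on a separable metric space, with respect to a measure with full support. Suppose that $p_\theta(x)$ is continuous in each of its two arguments. The following conditions are equivalent:
\begin{enumerate}[(A)]
\item The function $\theta\mapsto\int\log p_\theta\,dP$ has a unique maximizer for every distribution $P$ with full support under which $\max_\theta|\log p_\theta|$ is integrable.
\item For all $\theta_0,\theta_1$, there is a $\theta$ with $p_\theta\ge\sqrt{p_{\theta_0}p_{\theta_1}}$.
\item Any two parameter values are joined by a continuous path along which $\log p_\theta(x)$ is concave for every $x$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose a dense sequence $x_1,x_2,\dots$, and let $w_j=j(1+\max_\theta|\log p_\theta(x_j)|)$. On the compact space $X=\{1,2,\dots,\infty\}$, define
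$$f_\theta(j)=w_j^{-1}\log p_\theta(x_j),\qquad f_\theta(\infty)=0.$$
The map $\theta\mapsto f_\theta$ is continuous and injective, and so is a homeomorphism onto a compact set $L\subseteq C(X)$. Thus (L1) holds. Inequalities between the densities extend from the $x_j$ to all points. The geometric mean of two distinct densities has integral less than one, and no density lies above a different one, so (L2) holds.

For a weight $Q$ on $X$, the distribution with masses proportional to $Q(j)/w_j$ at the points $x_j$ is among those considered in (A). Lemmas \ref{lemA} and \ref{lemB} therefore give (A) $\Longrightarrow$ (B) $\Longrightarrow$ (C). The midpoint of a path gives (C) $\Longrightarrow$ (B).

Assume (B). A maximizer exists, by dominated convergence and compactness. If there were two, a density lying above their geometric mean would exceed it on a non-empty open set, and would have a larger expected log-likelihood. Hence (A) holds.
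\end{proof}

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}\setlength{\itemsep}{0pt}}
\item Barahona, F., \& Mahjoub, A. R. (1986). On the cut polytope. \textit{Mathematical Programming, 36}, 157--173.
\item Bauschke, H. H., Wang, X., Ye, J., \& Yuan, X. (2009). Bregman distances and Chebyshev sets. \textit{Journal of Approximation Theory, 159}, 3--25.
\item Beeri, C., Fagin, R., Maier, D., \& Yannakakis, M. (1983). On the desirability of acyclic database schemes. \textit{Journal of the ACM, 30}, 479--513.
\item Bergsma, W. P. (1997). \textit{Marginal models for categorical data}. Tilburg University Press.
\item Bergsma, W. P., \& Rudas, T. (2002). Marginal models for categorical data. \textit{Annals of Statistics, 30}, 140--159.
\item Boege, T., Petrovi\'c, S., \& Sturmfels, B. (2022). Marginal independence models. In \textit{Proceedings of ISSAC 2022}.
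\item Bunt, L. N. H. (1934). \textit{Bijdrage tot de theorie der convexe puntverzamelingen}. Thesis, University of Groningen.
\item Csisz\'ar, I., \& Mat\'u\v{s}, F. (2003). Information projections revisited. \textit{IEEE Transactions on Information Theory, 49}, 1474--1490.
\item Drton, M., \& Richardson, T. S. (2004). Multimodality of the likelihood in the bivariate seemingly unrelated regressions model. \textit{Biometrika, 91}, 383--392.
\item Drton, M., \& Richardson, T. S. (2008). Binary models for marginal independence. \textit{Journal of the Royal Statistical Society, Series B, 70}, 287--309.
\item Duarte, E., Marigliano, O., \& Sturmfels, B. (2021). Discrete statistical models with rational maximum likelihood estimator. \textit{Bernoulli, 27}, 135--154.
\item Fan, K. (1953). Minimax theorems. \textit{Proceedings of the National Academy of Sciences, 39}, 42--47.
\item Haberman, S. J. (1974). \textit{The analysis of frequency data}. University of Chicago Press.
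\item Huh, J. (2014). Varieties with maximum likelihood degree one. \textit{Journal of Algebraic Statistics, 5}, 1--17.
\item Klimova, A., Rudas, T., \& Dobra, A. (2012). Relational models for contingency tables. \textit{Journal of Multivariate Analysis, 104}, 159--173. arXiv:1102.5390.
\item M\"akel\"ainen, T., Schmidt, K., \& Styan, G. P. H. (1981). On the existence and uniqueness of the maximum likelihood estimate of a vector-valued parameter in fixed-size samples. \textit{Annals of Statistics, 9}, 758--767.
\item Motzkin, T. (1935). Sur quelques propri\'et\'es caract\'eristiques des ensembles convexes. \textit{Rendiconti della Reale Accademia Nazionale dei Lincei, 21}, 562--567.
\item Ricceri, B. (2017). On a minimax theorem: An improvement, a new proof and an overview of its applications. \textit{Minimax Theory and its Applications, 2}, 99--152.
\item Sablica, L., Hornik, K., \& Rusch, T. (2026). The geometry of existence and uniqueness of maximum likelihood estimation in categorical response models. arXiv:2610.08100.
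\item Sundberg, R. (2010). Flat and multimodal likelihoods and model lack of fit in curved exponential families. \textit{Scandinavian Journal of Statistics, 37}, 632--643.
\item Vorob'ev, N. N. (1962). Consistent families of measures and their extensions. \textit{Theory of Probability and its Applications, 7}, 147--163.
\item White, H. (1982). Maximum likelihood estimation of misspecified models. \textit{Econometrica, 50}, 1--25.
\item Wiesel, A. (2012). Geodesic convexity and covariance estimation. \textit{IEEE Transactions on Signal Processing, 60}, 6182--6189.
\end{list}

\end{document}
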